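# DISTRIBUTIONALLY ROBUST DISCRETE OPTIMIZATION WITH INDEPENDENT COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of the worst case expectation of a linear cost over an arbitrary set of 0–1 vectors. The cost coefficients are nonnegative, finitely supported and independent under the reference measure, and the uncertainty set is law invariant. We show that, at the loss of a factor $1+\varepsilon$, this problem reduces to a family of ordinary min-max problems with $O_\varepsilon(\log 2\Delta)$ scenarios each. Here $\Delta$ bounds the ratio of the largest value of a coefficient to its mean. The family does not depend on the uncertainty set, and approximation ratios are preserved. Provided that the worst case functional can be evaluated, we obtain approximation schemes for shortest paths, spanning trees and (with randomization) perfect matchings. They take polynomial time when $\Delta$ is bounded and quasi-polynomial time when $\Delta$ is polynomially bounded. For the Average Value-at-Risk at any level, and for fixed total variation and Cressie–Read balls, they take polynomial time for all $\Delta$. A converse reduction shows that for general law invariant sets the dependence on $\Delta$ cannot be removed unless P = NP.

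**Key words.** Law invariance, coherent risk measures, $\phi$-divergence, increasing convex order, min-max optimization, approximation schemes

**AMS subject classifications.** 90C15, 90C27, 90C47, 60E15

## 1. Introduction.

We are concerned with the problem

$$\operatorname*{Min}_{x\in\mathcal X}\ \sup_{Q\in\mathfrak M}\mathbb E_Q[S_x],\qquad S_x:=\sum_{i=1}^n\xi_ix_i, \tag{1.1}$$

where $\mathcal X\subset\{0,1\}^n$ is nonempty. The costs $\xi_i\ge0$ are defined on a nonatomic space $(\Omega,\mathcal F,P)$ and are *independent under the reference measure* $P$. Each has a finitely supported distribution, given explicitly by rational numbers. The nonempty set $\mathfrak M$ consists of probability measures with densities relative to $P$. It is *law invariant* in the sense of Shapiro [23]: with each density it contains all densities having the same $P$-distribution. Measures in $\mathfrak M$ may make the costs dependent. For bounded $Z$ the worst case functional has the form [8, section 4.5]

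$$\rho(Z):=\sup_{Q\in\mathfrak M}\mathbb E_Q[Z]=\sup_{\sigma\in\Upsilon}\int_0^1\sigma(u)F_Z^{-1}(u)\,du, \tag{1.2}$$

where $\Upsilon$ is a set of nondecreasing probability densities on $[0,1)$.

Shapiro [23] raises the issue of tractability of such formulations, and observes that law invariance permits Sample Average Approximation. His Example 4.1 shows the limits of that method. For a sum of 100 independent uniform variables, estimating the essential supremum within 10% takes at least about $10^{14}$ samples. The same obstacle affects total variation balls, and more generally $\phi$-divergences without superlinear growth [17]. For discrete decisions there is a second obstacle, since a sample does not retain independence. With an arbitrary list of scenarios, even minimizing the second moment of the length of a path is NP-hard to approximate within any constant [5]; see [6] for guarantees in that setting.

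We show that independence removes both obstacles. Let $p$ be the smallest probability of a value of any $\xi_i$, and let

$$\Delta:=\max_i\frac{\max\xi_i}{\mathbb E[\xi_i]}\le\frac1p,$$

with the ratio taken to be one if $\xi_i=0$. The main result, Theorem 3, reduces (1.1) within a factor $1+\varepsilon$ to a family of deterministic problems

$$\operatorname*{Min}_{x\in\mathcal X}\ \max_{1\le j\le K}\ c^j\cdot x,\qquad c^j\ge0, \tag{1.3}$$

with $K=O_\varepsilon(\log2\Delta)$. One family serves all feasible sets and all law invariant uncertainty sets. For uniformly distributed costs, as in Shapiro's example, $K$ depends only on $\varepsilon$. Conversely, Theorem 9 reduces (1.3) to (1.1) for a suitable law invariant set, with $\log(1/p)=O(K+\log n)$.

The closest earlier work is on expected utility with independent costs. Li and Deshpande [15] and Li and Yuan [16] give schemes with an *additive* error for bounded utilities. Such bounds can handle the Average Value-at-Risk at a fixed level $\alpha$, but the accuracy must then be of order $\alpha$. Bhalgat and Khanna [4] obtain a relative error for maximizing concave utilities, and Nikolova [19] treats mean–variance criteria. For (1.2) we need a relative error in the entire upper tail, including exponentially unlikely events. The estimates of Latała [14] and of Hitczenko and Montgomery-Smith [9] describe that tail up to constant factors.

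We borrow the separation of heavy and light items, and the Poisson approximation, from [3, 16]. The use of logarithmic moment generating functions as deterministic costs follows [13]. The main new step is Lemma 6, which shows that the Poisson approximation has a small relative error however rare the event is. Our constants are polynomials of high degree in $1/\varepsilon$ and enter the running times as exponents, so the results are of a theoretical nature.

Section 2 proves the reduction. Section 3 examines how many scenarios particular uncertainty sets need. Section 4 derives algorithms and lower bounds.

Probabilities and expectations refer to $P$ unless indicated otherwise. We write $L$ for the length of the input and put $\Lambda:=2+\log(n/p)$. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$, and $\mathrm{poly}(L)$ is a polynomial of absolute degree whose coefficients may depend on $\varepsilon$. For a finite measure $\nu$ on $(0,\infty)$, $\Pi(\nu)$ denotes the sum of the points of a Poisson process with intensity $\nu$, independent of all other variables. For $Z\ge0$ and $\alpha\in(0,1]$,

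$$\mathsf{AV@R}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(u)\,du=\min_{t\ge0}\big\{t+\alpha^{-1}\mathbb E[Z-t]_+\big\}. \tag{1.4}$$

## 2. Reduction to scenario problems.

**Definition 1.** *For nonnegative integrable $X,Y$ we write $X\preccurlyeq Y$ if $\mathbb E[X-t]_+\le\mathbb E[Y-t]_+$ for all $t\ge0$.*

This is the increasing convex order [22]. Each integral in (1.2) is a mixture of the functionals (1.4). Hence, for bounded variables, $X\preccurlyeq Y$ implies $\rho(X)\le\rho(Y)$ for every law invariant set.

**Definition 2.** *A* system *is a matrix $C$ with $n$ columns and entries in $[0,\infty]$, where $\infty\cdot0=0$. Its rows are called* scenarios.

A *budget* $c\cdot x\le b$ with $c,b\ge0$ is stored as the row $c/b$, with $0/0=0$. Thus $Cx\le\beta$ means that no budget is exceeded by more than the factor $\beta$.

**Theorem 3.** *Let $\varepsilon\in(0,1)$. From the distributions of the independent costs one can construct at most $n\Lambda^K$ systems, each with at most $K=O_\varepsilon(\log2\Delta)$ rows and in time $\mathrm{poly}(L)$ per system, with the following property. For every $x^*\in\{0,1\}^n$ one of these systems satisfies $Cx^*\le1$ and, for all $x\in\{0,1\}^n$ and $\beta\ge1$,*

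$$Cx\le\beta\quad\Longrightarrow\quad S_x\preccurlyeq(1+\varepsilon)\beta\,S_{x^*}. \tag{2.1}$$

The proof occupies the rest of this section. We begin with standard properties of the order.

**Lemma 4.** *Let $\beta\ge1$.*

(i) *The order $\preccurlyeq$ is preserved under sums of independent variables.*

(ii) *If $P(X>z)\le\beta P(Y>z)$ for all $z\ge0$, then $X\preccurlyeq\beta Y$.*

(iii) *If $Y_1,Y_2,\dots\ge0$ are iid and $j'\le\beta j$, then $Y_1+\dots+Y_{j'}\preccurlyeq\beta(Y_1+\dots+Y_j)$.*

(iv) *If $\nu'\le\beta\nu$, then $\Pi(\nu')\preccurlyeq\beta\,\Pi(\nu)$.*

(v) *If $\nu$ is the law of $\xi\ge0$ restricted to $(\delta,\infty)$, then $\xi\preccurlyeq\xi\mathbf 1_{\{\xi\le\delta\}}+\Pi(\nu)$.*

*Proof.* Part (i) follows by conditioning. For (ii), $\mathbb E[X-t]_+\le\beta\mathbb E[Y-t]_+\le\mathbb E[\beta Y-t]_+$. Part (iii) is clear for $j'\le j$. Otherwise the mean of $j'$ terms is the average of the means over its $j$-element subsets, and Jensen's inequality applies. For (iv), retain each point of a process of intensity $\beta\nu$ with probability $1/\beta$ and use the conditional Jensen inequality. For (v), the function $f=[\,\cdot-t]_+$ is superadditive on $\mathbb R_+$, and $\mathbb Ef(\xi)=\mathbb Ef(\xi\mathbf 1_{\{\xi\le\delta\}})+\int f\,d\nu$. ∎

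It suffices to prove (2.1) with $1+17\varepsilon$ in place of $1+\varepsilon$, assuming that $1/\varepsilon\ge100$ is an integer. Put

$$q:=1+\varepsilon,\quad\tau:=1+12\varepsilon,\quad M:=\varepsilon^{-3},\quad\delta:=\varepsilon^7,\quad m:=\varepsilon^{-22},\quad k:=\varepsilon^{-34}.$$

Let $\mathcal V$ be the set of integer powers of $q$ in $(\delta,1]$. Then $|\mathcal V|\le\varepsilon^{-2}$.

We first round the data. Round the positive values of each $\xi_i$ down to powers of $q$. Then round its nonzero tail probabilities $P(\xi_i\ge q^j)$ down to powers of $q$. By Lemma 4(ii), the resulting variable satisfies $\bar\xi_i\preccurlyeq\xi_i\preccurlyeq q^2\bar\xi_i$. By Lemma 4(i) we may therefore work with the rounded variables, at the loss of a factor $q^2$, and we denote them again by $\xi_i$. Each positive value now has probability at least $\varepsilon p/2$, each tail probability is one of $O_\varepsilon(\Lambda)$ numbers, and $\max\xi_i\le q^2\Delta\,\mathbb E[\xi_i]$.

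### 2.1. Small values.

For sums of small variables, a bounded number of budgets controls the tail.

**Lemma 5.** *Let $A_1,\dots,A_n$ be independent with values in $[0,\delta]$, each taking its largest value with probability at least $\varepsilon p/2$. Put $A_x:=\sum_iA_ix_i$. One can list $\Lambda^{O_\varepsilon(1)}$ systems with $O_\varepsilon(1)$ rows such that the following holds. Whenever $\mathbb E[A_{x^*}]\le1/\varepsilon$, one of them satisfies $Cx^*\le1$, and $Cx\le\beta$ with $\beta\ge1$ implies*

$$P(A_x/\beta>z+7\varepsilon)\le(1-\varepsilon)^{-1}P(A_{x^*}>z)\quad\text{for all }z\le M. \tag{2.2}$$

*Proof.* Write $A^*:=A_{x^*}$. The assertion is trivial for $z<0$. So it suffices to give, for each $a\in\{0,\varepsilon,2\varepsilon,\dots,M\}$, at most one budget ensuring

$$P(A_x/\beta>a+6\varepsilon)\le(1-\varepsilon)^{-1}P(A^*>a). \tag{2.3}$$

Let $c_i(\theta):=\theta^{-1}\log\mathbb E[e^{\theta A_i}]$ and $c(\theta):=\sum_ic_i(\theta)x_i^*$. These functions are nonnegative and nondecreasing in $\theta>0$. Let $\mu(\theta)$ be the mean of $A^*$ under the measure $P_\theta$ with density $e^{\theta(A^*-c(\theta))}$. The summands remain independent under $P_\theta$, so the variance of $A^*$ is at most $\delta\mu(\theta)$. Also $\mu$ is continuous and

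$$c(\theta)\le\mu(\theta)\le e^{\theta\delta}\,\mathbb E[A^*].$$

Put $\theta_0:=1/\varepsilon$ and $\theta_1:=(n/\varepsilon)\log(2/(\varepsilon p))$.

*Case 1: $\mu(\theta_0)\ge a+2\varepsilon$.* Then $\mathbb E[A^*]\ge a+\varepsilon$, and Chebyshev's inequality gives $P(A^*>a)\ge1-\varepsilon$. Thus (2.3) needs no budget.

*Case 2: $\mu(\theta_1)\le a+2\varepsilon$.* Since $\max A_i\le c_i(\theta_1)+\varepsilon/n$, the vector $x^*$ satisfies the budget $\sum_i(\max A_i)x_i\le a+3\varepsilon$. This budget makes the left side of (2.3) zero.

*Case 3: $\mu(\theta)=a+2\varepsilon$ for some $\theta\in(\theta_0,\theta_1)$.* Put $u:=a+3\varepsilon-c(\theta)\in[\varepsilon,M+1]$. Chebyshev's inequality gives $P_\theta(|A^*-a-2\varepsilon|<\varepsilon)\ge1-\varepsilon$, and hence

$$P(A^*>a)\ge(1-\varepsilon)e^{-\theta u}.$$

Round $\theta$ down to a number $\theta'$ of the form $\theta_0(1+\varepsilon/(M+1))^j$. Then $\theta u\le\theta'(u+\varepsilon)$. Use the budget with coefficients $c_i(\theta')$, each rounded up to a rational number by at most $\varepsilon/(2n)$. Its right side $b$ can be chosen as a multiple of $\varepsilon/2$ such that $x^*$ is feasible and $b\le c(\theta)+\varepsilon$. If $x$ exceeds this budget by at most the factor $\beta$, then Jensen's inequality gives

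$$\mathbb E[e^{\theta'A_x/\beta}]\le\big(\mathbb E[e^{\theta'A_x}]\big)^{1/\beta}\le e^{\theta'b}.$$

Therefore the left side of (2.3) is at most $e^{-\theta'(u+2\varepsilon)}\le e^{-\theta u-1}\le P(A^*>a)$.

For each $a$ there are $O_\varepsilon(\Lambda)$ possible budgets, and we list all combinations. ∎

### 2.2. Large values.

Lemma 4(v) bounds large values from above by a Poisson sum. We now show that this bound is nearly exact once a bounded number of items is set aside.

Let $\xi_i$, $i\in I$, be independent with values in $[0,1]$, all values above $\delta$ lying in $\mathcal V$. Put $S:=\sum_{i\in I}\xi_i$ and

$$w_i(s):=P(\xi_i=s)\quad(s\in\mathcal V),\qquad A_i:=\xi_i\mathbf 1_{\{\xi_i\le\delta\}}.$$

Let $\pi(s)$ be the $k$-th largest of the numbers $w_i(s)$, $i\in I$, with $\pi(s):=0$ if $|I|<k$. Call an item *light* if $w_i(s)\le\pi(s)$ for all $s\in\mathcal V$, and *heavy* otherwise. Let $J$ and $H$ be the sets of light and heavy items of $I$, so that $|H|\le k|\mathcal V|\le\varepsilon^{-36}$. Define

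$$S_H:=\sum_{i\in H}\xi_i,\qquad\nu:=\sum_{i\in J}w_i,\qquad U:=S_H+\sum_{i\in J}A_i+\Pi(\nu). \tag{2.4}$$

**Lemma 6.** *If $\mathbb E[S]\le1/\varepsilon$, then for $0\le z\le M$,*

$$P(U>z)\le(1-\varepsilon)^{-2}\,P\big(S>(1-\varepsilon)^2z\big).$$

*Proof.* We first add the artificial intensity $m\pi$, so that no light item accounts for much of the total. We then remove it, using the $k$ items with the largest probabilities at each value.

*Step 1.* We show that

$$(1-\varepsilon)P(U>z)\le P\big(S+\Pi(m\pi)>(1-\varepsilon)z\big). \tag{2.5}$$

We have $k\pi(s)\delta\le\mathbb E[S]$, so $P(\xi_i>\delta)\le1/2$ for $i\in J$. For such $i$ let $N_i$ be a Poisson process on $\mathcal V$ with intensity

$$\nu_i(s):=\log\frac{P(\xi_i\le s)}{P(\xi_i<s)}\in[w_i(s),\,2w_i(s)].$$

Let $A_i'$ have the law of $\xi_i$ given $\xi_i\le\delta$. Let $N_0$ be a Poisson process with intensity $m\pi$. Take all these objects and $S_H$ to be independent.

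The maximum of $A_i'$ and the points of $N_i$ has the law of $\xi_i$, and we realize $\xi_i$ in this way. Let $V$ be $S$ plus the sum of the points of $N_0$. Let $N$ be the superposition of $N_0$ and all the $N_i$, and put

$$A':=\sum_{i\in J}A_i',\qquad U':=S_H+A'+\sum_{s\in N}s.$$

Then $U'$ is stochastically at least $U$.

Condition on $S_H$, all the $A_i'$, and the unlabelled points of $N$. The labels in $J\cup\{0\}$, which record where the points came from, are then independent. A point has a given label $i\in J$ with probability at most $2/m$.

Suppose that $U'>z$. Every point exceeds $\delta$. So before looking at the labels we can select a set $N'$ of at most $d:=2\varepsilon^{-10}$ points with $S_H+A'+\sum_{s\in N'}s>z$. Two points of $N'$ share a label in $J$ with probability at most $d^2/m$. The sum of the $A_i'$ over the labels $i\in J$ occurring in $N'$ has mean at most $2dA'/m$. It therefore exceeds $\varepsilon A'$ with probability at most $2d/(m\varepsilon)$. These two bounds add up to at most $\varepsilon$. If neither event occurs, then

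$$V\ge S_H+(1-\varepsilon)A'+\sum_{s\in N'}s>(1-\varepsilon)z.$$

This proves (2.5).

*Step 2.* Fix $y\in[0,M]$. For $u\in[0,1]$ put $V_u:=S+(1-\varepsilon)\Pi(um\pi)$ and $g(u):=P(V_u>y)$. Then

$$g'(u)=m\sum_{s\in\mathcal V}\pi(s)P(E_s),\qquad E_s:=\{V_u\le y<V_u+(1-\varepsilon)s\}.$$

If $\pi(s)>0$, choose a set $I_s\subset I$ of $k$ items with $w_i(s)\ge\pi(s)$. On $E_s$ at most $M/(\varepsilon\delta)\le k/2$ items have $\xi_i>\varepsilon\delta$. Every other item of $I_s$ satisfies $y-s<V_u-\xi_i\le y$. Since $\xi_i$ is independent of $V_u-\xi_i$, we obtain

$$\frac k2\,\pi(s)P(E_s)\le\sum_{i\in I_s}w_i(s)\,P(y-s<V_u-\xi_i\le y)\le\sum_{i\in I}P(\xi_i=s,\ y<V_u\le y+1).$$

When $V_u\le y+1$, at most $(M+1)/\delta$ items have a value in $\mathcal V$. Summing over $s$ gives

$$g'(u)\le\frac{2m(M+1)}{k\delta}\,g(u)\le\varepsilon g(u).$$

Hence $g(1)\le e^\varepsilon g(0)\le(1-\varepsilon)^{-1}P(S>y)$. For $y=(1-\varepsilon)^2z$ the right side of (2.5) is at most $g(1)$, and the lemma follows. ∎

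### 2.3. Proof of the reduction.

We first treat one threshold. From now on we write

$$S^*:=S_{x^*},\qquad X:=S_x/(\tau\beta).$$

**Proposition 7.** *Let the data be rounded and let $t$ be a power of $q$. One can list $\Lambda^{O_\varepsilon(1)}$ systems with $O_\varepsilon(1)$ rows such that the following holds. Whenever $\varepsilon\mathbb E[S^*]\le t$, one of them satisfies $Cx^*\le1$, and $Cx\le\beta$ with $\beta\ge1$ implies*

$$\mathbb E[X-t]_+\le\mathbb E[S^*-t]_+. \tag{2.6}$$

*Proof.* Rescale so that $t=1$. We have the identity

$$[S^*-1]_+=\Big[\sum_i\min\{\xi_i,1\}x_i^*-1\Big]_++\sum_i[\xi_i-1]_+x_i^*.$$

Include the budget with coefficients $\mathbb E[\xi_i-1]_+$. Its right side is its value at $x^*$, rounded up to a power of $q$ if nonzero. That value is zero or lies in $[\varepsilon^2p/2,1/\varepsilon]$, so there are $O_\varepsilon(\Lambda)$ choices. The parts of the costs above one then contribute no more to the left side of (2.6) than to the right side. Thus we may replace $\xi_i$ by $\min\{\xi_i,1\}$.

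Use the notation of section 2.2 with $I:=\{i:x_i^*=1\}$. Once $\pi$ is specified, all $n$ items are classified as light or heavy. The *type* of a heavy item is the law of $\xi_i\mathbf 1_{\{\xi_i>\varepsilon^{37}\}}$. Include the following budgets, all satisfied by $x^*$.

1. $\sum_i\mathbb E[\xi_i]x_i\le1/\varepsilon$.
2. For each type occurring in $H$, the number of selected heavy items of that type is at most its number in $H$. One more budget, with right side zero, excludes all other heavy items.
3. For $s\in\mathcal V$, the sum of $w_i(s)x_i$ over light items is at most $\nu(s)$, rounded up to a power of $q$ if nonzero.
4. The budgets of Lemma 5 for the variables $A_i$ of the light items, with $A_i:=0$ for heavy items.

There are $O_\varepsilon(1)$ rows. They are determined by $\pi$, at most $\varepsilon^{-36}$ types, the right sides in item 3, and the choices in Lemma 5. Because the tail probabilities are rounded, this leaves $\Lambda^{O_\varepsilon(1)}$ possibilities, all of which we list.

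Suppose that $Cx\le\beta$. Then $x$ selects at most $\beta\varepsilon^{-36}$ heavy items. By Lemma 4(iii) their total cost is $\preccurlyeq\beta(S_H+\varepsilon)$. By Lemma 4(iv) and (v), the total cost of the selected light items is $\preccurlyeq A_x+\beta q\,\Pi(\nu)$. Hence

$$S_x/\beta\preccurlyeq qW+\varepsilon,\qquad W:=S_H+A_x/\beta+\Pi(\nu), \tag{2.7}$$

with independent summands. Condition on $S_H+\Pi(\nu)$, apply (2.2), and then apply Lemma 6. This gives

$$P(W>z+7\varepsilon)\le(1-\varepsilon)^{-3}P\big(S^*>(1-\varepsilon)^2z\big),\qquad0\le z\le M. \tag{2.8}$$

Beyond $M$ we use a first passage argument as in [10]. The individual summands and Poisson points of $W$ lie in $[0,1]$, and $\mathbb E[W]\le2/\varepsilon$. Hence $\mathbb E[W^2]\le5\varepsilon^{-2}$. Reveal the summands one at a time, running the Poisson process in continuous time, and stop when the sum first exceeds 3. The sum is then at most 4, and the remainder is conditionally stochastically at most $W$. Therefore

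$$\mathbb E[W-M]_+\le P(W>3)\,\mathbb E[W-(M-4)]_+\le P(W>3)\,\frac{\mathbb E[W^2]}{4(M-4)}\le2\varepsilon P(W>3).$$

By (2.8), $P(W>3)\le2P(S^*>2)\le2\,\mathbb E[S^*-1]_+$. Integrating (2.8) from $z_0:=(1-\varepsilon)^{-2}$ to $M$, we obtain

$$\mathbb E[W-z_0-7\varepsilon]_+\le\big((1-\varepsilon)^{-5}+4\varepsilon\big)\,\mathbb E[S^*-1]_+\le(1+10\varepsilon)\,\mathbb E[S^*-1]_+.$$

Finally, $q(z_0+7\varepsilon)+\varepsilon\le\tau$ and $q(1+10\varepsilon)\le\tau$. So (2.7) yields $\mathbb E[S_x/\beta-\tau]_+\le\tau\,\mathbb E[S^*-1]_+$, which is (2.6). ∎

*Proof of Theorem 3.* If $\mathbb E[S^*]=0$, use the single budget $\sum_i\mathbb E[\xi_i]x_i\le0$. Otherwise let $t_0\le t_1$ be powers of $q$ with $t_0\ge\varepsilon\mathbb E[S^*]$. Combine the systems of Proposition 7 for all powers of $q$ in $[t_0,t_1]$. We claim that $Cx\le\beta$ then implies

$$\mathbb E[X-t]_+\le\mathbb E[Y-t]_+\quad\text{for }0\le t\le t_1,\qquad Y:=qS^*+t_0. \tag{2.9}$$

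For $t\ge t_0$, let $t'$ be the largest power of $q$ not exceeding $t$. Then

$$\mathbb E[X-t]_+\le\mathbb E[S^*-t']_+\le\mathbb E[qS^*-t]_+.$$

For $t<t_0$ we have $\mathbb E[X-t]_+\le\mathbb E[S^*-t_0]_++t_0-t\le\mathbb E[Y-t]_+$. This proves the claim. If $t_1\ge\max S^*$, then $X\le t_1$ by (2.6), and hence $X\preccurlyeq Y$.

Take the smallest admissible $t_0$, and the smallest power $t_1\ge q^2\Delta t_0/\varepsilon$. Then $t_1\ge\max S^*$ and there are $O_\varepsilon(\log2\Delta)$ thresholds. Since $t_0\le q\varepsilon\mathbb E[S^*]$, convexity and Jensen's inequality give $Y\preccurlyeq q^2S^*$. Including the initial rounding, the total loss is $q^4\tau\le1+17\varepsilon$.

The mean $\mathbb E[S^*]$ lies between some $\mathbb E[\xi_i]$ and $n$ times that number. This leaves $O_\varepsilon(n\log2n)$ choices for $t_0$. Listing all combinations of choices gives the stated family. ∎

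## 3. The number of scenarios.

### 3.1. Sets requiring a bounded number of scenarios.

For many uncertainty sets the dependence on $\Delta$ disappears. Two of the conditions below involve the function

$$\mathfrak p(t):=\rho(\mathbf 1_A),\qquad P(A)=t,$$

used in [23, section 4.2] for ambiguous chance constraints.

**Theorem 8.** *Let $\varepsilon\in(0,1)$, and suppose that one of the following holds.*

(a) $\rho=\mathsf{AV@R}_\alpha$ *with* $\alpha\in(0,1]$.

(b) $\mathfrak p(t)\ge\gamma>0$ *for all* $t>0$.

(c) $\mathfrak p(t)\le\kappa t$ *for all* $t$.

(d) $\rho(Z)=\min_\mu\{\mu+c\,\|[Z-\mu]_+\|_r\}$ *with rational* $c,r>1$.

(e) $\mathfrak M$ *is a Kullback–Leibler ball of radius* $c>0$.

*Then one can construct in polynomial time a family of systems with a bounded number of rows and the following property. For every $x^*\in\{0,1\}^n$ one of them satisfies $Cx^*\le1$, and $Cx\le\beta$ with $\beta\ge1$ implies $\rho(S_x)\le(1+\varepsilon)\beta\rho(S_{x^*})$. The number of rows and the polynomial depend only on $\varepsilon$ and the parameters $\gamma,\kappa,c,r$. In particular, they do not depend on $\alpha$ or $\Delta$.*

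*Proof.* It suffices to obtain the factor $1+O(\varepsilon)$ for rounded data. Put $v:=\rho(S^*)$, so that $\mathbb E[S^*]\le v\le\max S^*$. The case $v=0$ is treated as before. Let $t_0$ be the smallest power of $q$ with $t_0\ge\varepsilon v$. Then $Y$ in (2.9) satisfies $\rho(Y)\le q^2v$. Each case below involves a bounded number of choices, each from polynomially many possibilities, and we list them all.

(a) Let $t^*\le v$ attain the minimum in (1.4) for $S^*$. Apply Proposition 7 at the smallest power $t$ of $q$ with $t\ge\max\{t^*,t_0\}$. Then $t\le t^*+3\varepsilon v$, so (2.6) gives $\rho(X)\le(1+3\varepsilon)v$.

(b) We have $v\ge\gamma\max S^*$. A bounded number of consecutive thresholds therefore reaches from $t_0$ to $\max S^*$, and $X\preccurlyeq Y$.

(c) Put $\eta:=\varepsilon v/\kappa$ and $\psi(t):=\mathbb E[S^*-t]_+$. For $1\le j\le\lceil\kappa/\varepsilon\rceil$, apply Proposition 7 at the smallest power $t\ge t_0$ of $q$ with $\psi(t)\le j\eta$. The last of these thresholds is $t_0$. Every power $t'\ge t_0$ has a selected threshold $t''\le t'$ with $\psi(t'')\le\psi(t')+\eta$. The proof of (2.9) now gives

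$$\mathbb E[X-t]_+\le\mathbb E[Y-t]_++\eta\quad\text{for all }t\ge0.$$

By (1.4), the integral of the quantile function of $X$ over any interval $[1-\alpha,1]$ exceeds that of $Y$ by at most $\eta$. Every $\sigma\in\Upsilon$ is bounded by $\kappa$, so it is a mixture of indicators of such intervals with total weight at most $\kappa$. Hence $\rho(X)\le\rho(Y)+\varepsilon v$.

(d) Rescale by a power of $q$ so that $1\le v<q$. Let $c_0$ denote constants depending only on $c$ and $r$. Since $c>1$, the minimizer $\mu$ for $Y$ satisfies $|\mu|\le c_0$, and hence $\|Y\|_r\le c_0$. Round $\mu$ up to a multiple of $\varepsilon$, which raises the objective by at most $\varepsilon$. For a large power $T$ of $q$, to be fixed below, put

$$f(z):=[z-\mu]_+^r,\qquad h(z):=\big(f(z)-f(T)-f'(T)(z-T)\big)\mathbf 1_{\{z>T\}}.$$

Use the systems giving (2.9) with $t_1=T$. On $\mathbb R_+$ the function $f-h$ is a constant plus a nonnegative mixture of the functions $[\,\cdot-t]_+$ with $0\le t\le T$. Thus

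$$\mathbb E[(f-h)(X/q)]\le\mathbb E[(f-h)(Y)]. \tag{3.1}$$

Add three budgets, with coefficients $\mathbb E[\xi_i]$, $\mathbb E[\xi_i^r]$ and $\mathbb E[h(\xi_i)]$. The functions $z^r$ and $h$ are superadditive. So $x^*$ satisfies these budgets with right sides $2$, $c_0$ and a number $b\le\mathbb E[h(Y)]+\varepsilon^r$ from a fixed finite grid. The slack also allows the coefficients to be rounded up to rational numbers.

Write $X=\sum_iX_i$ with $X_i:=\xi_ix_i/(\tau\beta)$. By convexity,

$$\mathbb E[X]\le2,\qquad\sum_i\mathbb E[X_i^r]\le c_0,\qquad\sum_i\mathbb E[h(X_i)]\le b.$$

Rosenthal's inequality [21] states that $\mathbb E[X^r]$ is at most a constant, depending on $r$, times $(\mathbb E[X])^r+\sum_i\mathbb E[X_i^r]$. Hence $\mathbb E[X^r]\le c_0$.

Let $D:=X-\max_iX_i$. Convexity of $h$ gives $h(X/q)\le\sum_ih(X_i)+h(D/\varepsilon)$. Stopping when the partial sum first exceeds $z/2$ shows that $P(D>z)\le P(X>z/2)^2$. For $T\ge|\mu|$ it follows that

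$$\mathbb E[h(D/\varepsilon)]\le\int_T^\infty r(2z)^{r-1}P(X>\varepsilon z/2)^2\,dz\le\frac4{\varepsilon T}\,2^{r-1}\,\mathbb E[(2X/\varepsilon)^r].$$

Fix $T$, depending only on $\varepsilon,c,r$, so that this is at most $\varepsilon^r$. With (3.1) we obtain $\mathbb E[f(X/q)]\le\mathbb E[f(Y)]+2\varepsilon^r$. Therefore $\rho(X/q)\le\rho(Y)+(1+2c)\varepsilon$.

(e) This case rests on the well known additivity of the entropic risk (see [1] and [23, (3.23)]):

$$\rho(S_x)=\inf_{\lambda>0}\Big\{c\lambda+\sum_ix_i\,\lambda\log\mathbb E[e^{\xi_i/\lambda}]\Big\}.$$

The sum is nonnegative and nonincreasing in $\lambda$. So some power of $q$ between $\varepsilon v/c$ and $3v/c$ attains the infimum for $x^*$ within $O(\varepsilon v)$. Use the corresponding sum as the only budget, rounded up by at most $\varepsilon v$. ∎

EXAMPLE 3.1. Consider the ball $\{\zeta:\mathbb E[\phi(\zeta)]\le c\}$ of densities. Suppose that $\phi$ is continuous at one and $\phi(z)\le a(z-1)$ for $z\ge1$. The density $1-\gamma+\gamma\mathbf 1_A/P(A)$ has divergence at most $\phi(1-\gamma)+a\gamma$, so (b) holds for small $\gamma$. This covers total variation and the Cressie–Read divergences of order below one, including the Hellinger and Burg divergences. Cressie–Read balls of order above one, including the $\chi^2$ ball, have the form (d) by [7, Lemma 1]. Order one is case (e).

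### 3.2. Sets that encode arbitrary scenarios.

For an integer $R\ge4$ consider

$$\rho_R(Z):=\sup_{j\ge1}\big\{(1-R^{-j})\,\mathbb E[Z]+R^{-j}\,\mathsf{AV@R}_{R^{-2j}}(Z)\big\}.$$

This functional has the form (1.2), so it comes from a law invariant set.

**Theorem 9.** *Fix rational $\beta\ge1$ and $\varepsilon\in(0,1)$. There is $R$ such that the following holds for every $\mathcal X$ and $K$. Problem (1.3) can be approximated within $(1+\varepsilon)\beta$ by polynomially many calls to a $\beta$-approximation algorithm for (1.1) on $\mathcal X$. The calls have $\rho=\rho_R$ and independent costs with $\log(1/p)=O(K+\log n)$.*

*Proof.* Let $x^*$ solve (1.3), with value $v$. If $v=0$, a call with the deterministic costs $\max_jc_i^j$ finds an optimal solution. Otherwise $v$ lies between some coefficient and $n$ times that coefficient. By trying polynomially many scalings we may assume that $1\le v\le2$.

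Put $B:=8\beta$. Move each $c_i^j$ to the nearest point $\hat c_i^j$ of $[\varepsilon/(2n),B]$, and let $G(x):=\max_j\hat c^j\cdot x$. Then $G(x^*)\le v+\varepsilon/2$. Define independent costs by

$$P(\xi_i=BR^j)=\hat c_i^jR^{-2j}/B,\qquad j=1,\dots,K,$$

with the remaining mass at zero. They satisfy the bound on $p$.

For a given $x$, let $N_j$ count the selected items with value $BR^j$. Put $Z_j:=BR^jN_j$ and $\alpha_j:=R^{-2j}$. Then $S_x=\sum_jZ_j$ and $\mathbb E[Z_j]=R^{-j}\hat c^j\cdot x$.

If $\hat c^j\cdot x\le B$, then $P(N_j\ge1)\le\alpha_j$, and so $\mathsf{AV@R}_{\alpha_j}(Z_j)=R^j\hat c^j\cdot x$. Otherwise $P(N_j\ge1)\ge1-e^{-\alpha_j}\ge\alpha_j/2$, and so $\mathsf{AV@R}_{\alpha_j}(Z_j)\ge BR^j/2$. Hence

$$\rho_R(S_x)\ge\min\{G(x),B/2\}. \tag{3.2}$$

For $x=x^*$, each $N_l$ is a sum of independent Bernoulli variables with mean at most $\alpha_l$. Thus $\mathbb E[N_l^4]\le15\alpha_l$ and $\|Z_l\|_4\le2BR^{l/2}$. Bound $\mathsf{AV@R}_{\alpha_j}(Z_l)$ by $\mathbb E[Z_l]/\alpha_j$ for $l\ge j$, and by $\alpha_j^{-1/4}\|Z_l\|_4$ for $l<j$. Subadditivity and summation of geometric series give

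$$\rho_R(S_{x^*})\le\Big(1+\frac2{R-1}\Big)G(x^*)+\frac{2B}{\sqrt R-1}.$$

For sufficiently large $R$ this is at most $v+\varepsilon$.

The returned solution $x$ therefore has $\rho_R(S_x)\le\beta(v+\varepsilon)<B/2$. By (3.2), $G(x)\le(1+\varepsilon)\beta v$ and $G(x)<B$. In particular $x$ uses no coefficient that was lowered, so its value in (1.3) is at most $G(x)$. ∎

## 4. Computational implications.

### 4.1. Approximation schemes.

Run a $\beta$-approximation algorithm for (1.3) on every system of Theorem 3, with infinite entries replaced by a number larger than $\beta$. The resulting list contains a $(1+\varepsilon)\beta$-optimal solution of (1.1) for every law invariant set. This holds for any $\mathcal X$.

To choose from the list, approximate the law of $S_x$ by successive convolution, rounding each positive partial sum up to a power of $1+\varepsilon/n$. This takes polynomial time and changes $S_x$ by at most the factor $e^\varepsilon$. We call $\rho$ *evaluable* if its value on an explicitly given finite distribution can be computed to any fixed relative accuracy in polynomial time.

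**Corollary 10.** *Fix $\varepsilon>0$, and let $\mathcal X$ be the set of paths between two nodes, of spanning trees, or of perfect matchings of a graph. For matchings allow randomized algorithms. Let the costs be nonnegative, finitely supported and independent.*

(i) *A list containing a $(1+\varepsilon)$-optimal solution of (1.1) for every law invariant set can be computed in time $L^{O_\varepsilon(\log2\Delta)}$.*

(ii) *For paths the time is $\Lambda^{O_\varepsilon(\log2\Delta)}\,\mathrm{poly}(L)$. With $\ell:=1+\log(1/p)$, this is at most $e^{O_\varepsilon(\ell\log2\ell)}\,\mathrm{poly}(L)$.*

(iii) *For the sets of Theorem 8 with fixed $\gamma,\kappa,c,r$, a list containing a $(1+\varepsilon)$-optimal solution can be computed in polynomial time, for all $\Delta$ and $\alpha$.*

*If $\rho$ is evaluable, a $(1+\varepsilon)$-optimal solution can be selected within the same bounds.*

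*Proof.* It suffices to find $x\in\mathcal X$ with $Cx\le1+O(\varepsilon)$ whenever a system $Cx\le1$ with $K$ rows has a solution in $\mathcal X$. Delete the items having an entry larger than one.

For trees and matchings we follow [20]. Round the entries down to multiples of $\varepsilon/n$, and encode the $K$ rows as the digits of one integer weight of size $(n/\varepsilon)^{O(K)}$. A solution of prescribed total weight can be found in pseudo-polynomial time for spanning trees [2] and, with randomization, for perfect matchings [18]. Trying all admissible totals takes time $(n/\varepsilon)^{O(K)}\mathrm{poly}(L)$.

For paths, raise all entries below $\varepsilon/n$ to $\varepsilon/n$, and put $d:=\lceil\log_2n\rceil$. In round $j=0,\dots,d$ we store, for each ordered pair of nodes, some walks with at most $2^j$ arcs. We keep at most one walk for each cell of a geometric grid in $\mathbb R^K$ of ratio $1+\varepsilon/(d+1)$. The candidates in round zero are the arcs. Later they are the stored walks and the concatenations of two of them.

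By induction, every nonempty walk with at most $2^j$ arcs has a stored walk with the same ends that costs at most $(1+\varepsilon/(d+1))^{j+1}$ times as much in each row. Cost vectors lie in $[\varepsilon/n,2n]^K$, so there are $\Lambda^{O_\varepsilon(K)}$ cells. Removing cycles from a suitable final walk gives a path with $Cx\le(1+\varepsilon)e^\varepsilon$.

Theorems 3 and 8 now give the assertions. For the last bound in (ii), fix a constant $a\ge1$. If $\log n\le(a\ell)^2$, then $\Lambda^{a\ell}=e^{O(\ell\log2\ell)}$. Otherwise $\Lambda^{a\ell}=O(n)$. ∎

EXAMPLE 4.1. Let the costs be independent and uniform on intervals of $\mathbb R_+$, as in [23, Example 4.1]. Divide each interval into $1/\varepsilon$ equal parts and round up. The rounded variable satisfies

$$\xi_i\le\bar\xi_i\le\xi_i+2\varepsilon\mathbb E[\xi_i]\preccurlyeq(1+2\varepsilon)\xi_i,$$

and it has $\Delta\le2$ and $p\ge\varepsilon$. The number of scenarios therefore depends only on $\varepsilon$, not on $n$ or on the uncertainty set. For paths the running time is a polynomial whose degree does not depend on $\varepsilon$.

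### 4.2. Lower bounds.

The dependence on $\ell$ in Corollary 10(ii) is optimal up to the factor $\log2\ell$ in the exponent, under the Exponential Time Hypothesis.

**Corollary 11.** *There is a fixed law invariant set for which approximating (1.1) within $3/2$ is NP-hard, for paths and for spanning trees with independent costs and probabilities written in binary. Under the Exponential Time Hypothesis, no deterministic algorithm achieves this ratio in time $e^{o(\ell)}L^{O(1)}$.*

*Proof.* We use the standard reduction for min-max problems (cf. [12]). Take a 3-SAT formula with $N$ clauses in which each variable occurs a bounded number of times. Deciding satisfiability of such formulas is NP-hard, and under the hypothesis it cannot be done in time $2^{o(N)}$ [11].

Represent each clause by a bundle of parallel edges, one for each literal, and connect the bundles in series. Paths and spanning trees both select one edge from each bundle. For each pair of complementary occurrences in different clauses, add a scenario in which these two edges cost one and all others cost zero. Then $K=O(N)$. The value of (1.3) is at most one if the formula is satisfiable, and is two otherwise. Apply Theorem 9 with $\beta=3/2$ and $\varepsilon=1/10$. The resulting instances have $\ell=O(N)$. ∎

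REMARK 4.1. If $1/p$ and $L$ are polynomial in $n$, our bounds for arbitrary law invariant sets are $n^{O_\varepsilon(\log\log n)}$ for paths and $n^{O_\varepsilon(\log n)}$ for trees and matchings. We have not obtained polynomial time in this regime. By Theorem 9, doing so would give a polynomial time approximation scheme for the corresponding min-max problem with $\log n$ scenarios.
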